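# Sharp Bounds on the Zeros of a Real-Rooted Polynomial from Values at Arbitrary Real Points: Polynomial Time with Zero Counts, NP-Hard Without

Claude

*Autonomous unpublished manuscript*

**1. INTRODUCTION.** Let $p$ be a monic polynomial of degree $n$ with only real zeros. Laguerre's method moves a point $x$ lying to the left of these zeros to

$$x+\frac{n}{-\beta_x+\sqrt{(n-1)(n\gamma_x-\beta_x^2)}},\qquad \beta_x=\frac{p'(x)}{p(x)},\quad \gamma_x=\beta_x^2-\frac{p''(x)}{p(x)}.$$

No longer step is safe, since this is the least position of the smallest zero that is compatible with $\beta_x$ and $\gamma_x$. Melman and Gragg [11] made a general recipe of this observation: treat what is known about $p$ as constraints on its zeros, and optimize. Their problems have at most two equality constraints, and their evaluation points lie to the left of all the zeros. They note that one would want to use every available constraint, and they leave the inner zeros to a separate study.

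We take up both matters. We allow any number of real evaluation points, placed anywhere among the zeros, and we ask for the sharp bounds on each zero. The answer depends on two quantities that Newton's and Laguerre's formulas ignore. One is the value $p(x)$ itself. The other is the *count* $N(x)$, the number of zeros to the left of $x$. For the characteristic polynomial of a symmetric matrix, one symmetric factorization of the shifted matrix supplies both.

Suppose that a bounded interval containing the zeros is given. Suppose also that at each evaluation point we know $N(x)$, the nonzero value $p(x)$, and any number of consecutive derivatives $p'(x),p''(x),\dots$. We prove the following.

- Any two polynomials that fit the data are joined by a path of such polynomials along which every zero moves monotonically. In particular, the possible positions of the $j$th zero form an interval.
- For consistent rational data, the endpoints of all these intervals can be computed to within $\varepsilon$ in time polynomial in $n$, the length of the data, and $\log(1/\varepsilon)$. No zerofinder can infer better enclosures from the same data.
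- Neither the counts nor the values can be dropped. Even the sharp bound on the smallest zero is NP-hard to compute from the values $p(x)$ alone, or from the ratios $\beta_x$ together with the counts.

Earlier extremal zerofinders include those of Foster [5], the quasi-Laguerre method analyzed by Zou [17], and Melman's method [10], which uses $p$ and $p'$ separately; see also [16]. When the data are the first $k$ power sums of the zeros, the feasible sets are those studied by Arnold, Givental, and Kostov [1], [7], [9], and are known to be contractible. The degree principle [13], [15] leads in that setting to algorithms that are polynomial for fixed $k$. The new difficulty here is that the constraints have singularities between the zeros.

Several of our tools are classical. Counting sign changes to compare two sets of points goes back at least to Steinig [14], and our use of the Borsuk–Ulam theorem resembles that in [12]. The algorithm borrows from the canonical representations of moment theory [8] and from the Remez exchange rule [4].

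Section 2 sets up the optimization problem, section 3 describes its feasible set, section 4 solves it, and section 5 contains the hardness theorems.

**2. PRELIMINARIES.** We write $p(t)=(t-\zeta_1)\cdots(t-\zeta_n)$ with $\zeta_1\le\dots\le\zeta_n$. When $p(x)\neq0$,

$$N(x)=\#\{j:\zeta_j<x\},\qquad \beta_x=\sum_j\frac1{x-\zeta_j},\qquad \gamma_x=\sum_j\frac1{(x-\zeta_j)^2}.$$

The *trace* of $p$ is $\operatorname{tr}p=\sum_j\zeta_j$. The symbol $\|\cdot\|$ denotes the maximum norm.

**The data.** At each of finitely many real *nodes* $x$ we are given $N(x)$ and $p(x),\dots,p^{(d_x-1)}(x)$, where $d_x\ge1$ and $p(x)\ne0$. We may also be given the $r\ge0$ coefficients that follow the leading one. After an affine change of variable, the given interval containing the zeros is $[-1,1]$.

Every zero is at distance at least $|p(x)|/(1+|x|)^{n-1}$ from the node $x$, and $N(x)$ tells us on which side it lies. We thus obtain for each $\zeta_j$ an *enclosure* $[a_j,b_j]\subset[-1,1]$ that contains no node. Other bounds on individual zeros, from interlacing for instance, may be incorporated in the enclosures. Set

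$$\Delta=\{\zeta:\ \zeta_1\le\dots\le\zeta_n,\ \ a_j\le\zeta_j\le b_j\}.$$

Replacing $a_j$ by $\max_{i\le j}a_i$ and $b_j$ by $\min_{i\ge j}b_i$, we may assume that both sequences are nondecreasing. We also assume $a_j\le b_j$, since otherwise the data are inconsistent.

Let $\omega(t)=\prod_x\big((t-x)/(1+|x|)\big)^{d_x}$, so that $|\omega|\le1$ on $[-1,1]$. Put $d=\deg\omega$ and $k=d+r$. Let $f_i$ be the antiderivative of $t^i/\omega(t)$ obtained from partial fractions, and define

$$M_i(\zeta)=\sum_{j=1}^nf_i(\zeta_j),\qquad M=(M_0,\dots,M_{k-1}).$$

The functions $t^i/\omega$ with $i<k$ span the same space as the functions $(t-x)^{-l}$ $(1\le l\le d_x)$ and $t^l$ $(0\le l<r)$. Prescribing $M$ is therefore the same as prescribing $\log|p|$ and its first $d_x-1$ derivatives at each node, along with the first $r$ power sums of the zeros. The sign of $p(x)$ must be $(-1)^{n-N(x)}$, which we check beforehand. Hence the polynomials that fit the data correspond to the points of

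$$X=\{\zeta\in\Delta:\ M(\zeta)=c\}, \tag{1}$$

where $c$ is read off from the data. For rational data, each $c_i$ is an explicit rational combination of $1$ and the numbers $\log|p(x)|$.

Our problem is to minimize and maximize $\zeta_j$ over $X$. If $k>n$, interpolation determines $p$, so we assume $1\le k\le n$.

**Sign changes.** Let $\xi$ and $\zeta$ be nondecreasing vectors such that the closed interval $I_j$ with endpoints $\xi_j,\zeta_j$ contains no node, for each $j$. Let $s_j$ be the sign of $\omega$ on $I_j$, and put $e_j=s_j(\zeta_j-\xi_j)$. For a polynomial $P=\sum_{i<k}P_it^i$,

$$\sum_iP_i\big(M_i(\zeta)-M_i(\xi)\big)=\sum_j\operatorname{sgn}(e_j)\int_{I_j}\frac{P(t)}{|\omega(t)|}\,dt. \tag{2}$$

The intervals $I_j$ may overlap, but they have the following *separation property*. If $e_je_{j+1}\le0$, then $I_1,\dots,I_j$ lie weakly to the left of $t_j=\max(\xi_j,\zeta_j)$, and $I_{j+1},\dots,I_n$ lie weakly to its right.

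This is clear if a node lies between $I_j$ and $I_{j+1}$. Otherwise $s_j=s_{j+1}$, so the two coordinates move in weakly opposite directions. The assertion then reduces to $\zeta_j\le\zeta_{j+1}$ or to $\xi_j\le\xi_{j+1}$.

**3. THE FEASIBLE SET.** The set $X$ is usually not convex. The following lemma provides a substitute for convexity. In its statement, zero entries are ignored when sign changes are counted.

**Lemma 1.** *Let $\xi,\zeta\in\Delta$ be distinct.*

*(a) If $e$ has fewer than $k$ sign changes, then $\|\zeta-\xi\|\le8\|M(\zeta)-M(\xi)\|^{1/k}$.*

*(b) Otherwise there is a $\zeta^*\in\Delta$, different from $\xi$ and $\zeta$, with $M(\zeta^*)=M(\zeta)$ and $\zeta_j^*\in I_j$ for all $j$.*

*Proof.* Divide the indices into consecutive runs on which $e$ is alternately nonnegative and nonpositive, each run containing a nonzero entry.

(a) Let $P$ be the monic polynomial with one zero $t_j$ for each boundary between runs. Its degree $m$ is less than $k$, the sum of the $|P_i|$ is at most $2^{k-1}$, and the terms on the right of (2) have a common sign.

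By the Korkin–Zolotarev inequality (see [4]), the integral of the modulus of a monic polynomial of degree $m$ over an interval of length $L$ is at least $4(L/4)^{m+1}$. Taking $L=\|\zeta-\xi\|\le2$, we obtain

$$4(L/4)^k\le2^{k-1}\|M(\zeta)-M(\xi)\|,$$

which implies the claim.

(b) Number the first $k+1$ runs $0,\dots,k$. Let $F_l(\theta)\in\mathbb R^k$ be the change in $M$ when the coordinates in run $l$ are moved from $\zeta$ a fraction $\theta$ of the way to $\xi$. The map

$$F(\theta_0,\dots,\theta_k)=\sum_l\operatorname{sgn}(\theta_l)F_l(|\theta_l|)$$

is odd and continuous on the $k$-dimensional sphere $\sum|\theta_l|=1/2$. By the Borsuk–Ulam theorem, it vanishes somewhere.

The components of $F$ are the first $k$ moments of a function $\varphi$ that is not almost everywhere zero. By separation, $\varphi$ consists of $k+1$ consecutive pieces, whose signs are $(-1)^l\operatorname{sgn}\theta_l$ up to a common factor. At a zero of $F$, the function $\varphi$ is orthogonal to all polynomials of degree less than $k$, so it changes sign at least $k$ times. The $\theta_l$ are therefore nonzero and of one sign, which we may take to be positive.

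Let $\zeta^*$ result from making all $k+1$ moves. Then $M(\zeta^*)=M(\zeta)$. The coordinates remain ordered within each run by convexity, and between runs by separation. ∎

**Theorem 1 (Monotone Paths and Stability).** *Suppose that the set $X$ in (1) is not empty.*

*(a) Any two points of $X$ are joined by a path in $X$ along which every coordinate is monotone.*

*(b) Every $\xi\in\Delta$ is within $8\|M(\xi)-c\|^{1/k}$ of a point of $X$.*

*Proof.* For distinct $\xi,\zeta\in X$, case (a) of Lemma 1 is impossible. Hence $X$ contains a third point that lies metrically between them in the $\ell^1$ distance. Menger's theorem [2] states that in a compact metric space with this property, any two points are joined by an isometric copy of an interval. Along such a path in $\ell^1$, every coordinate is monotone.

For (b), take $\zeta\in X$ nearest to $\xi$ in the $\ell^1$ distance. If $\zeta\ne\xi$, case (b) of Lemma 1 would produce a nearer point, so case (a) applies. ∎

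**4. SHARP BOUNDS.** We now solve the optimization problem.

**Theorem 2 (Values and Counts).** *For rational data as in section 2 and rational $\varepsilon\in(0,1)$, each of the following can be done deterministically in time polynomial in $n$, the bit length of the data, and $\log(1/\varepsilon)$.*

*(a) Either report correctly that $X$ is empty, or find $\xi\in\Delta$ with $\|M(\xi)-c\|\le\varepsilon$.*

*(b) If $X$ is not empty, compute $\min_X\zeta_j$ and $\max_X\zeta_j$ to within $\varepsilon$ for every $j$.*

The algorithm satisfies the equations $M_m=c_m$ one after another. It keeps most of the zeros locked together in clusters, much as $n-1$ zeros coincide in Laguerre's extremal polynomial. We first describe its ingredients.

**Slacks and chains.** We may take $\varepsilon$ to be a power of $2$. Set $\eta_m=\varepsilon(100\cdot3^k)^{m-k}$ for $0\le m<k$.

Choose a power of two $\delta\le1/(3n+1)$ so small that moving each coordinate of a point of $\prod[a_j,b_j]$ by at most $(3n+1)\delta$ has two effects at most: it reduces no distance to a node by more than half, and it changes $M$ by at most $\eta_0/10$. Since $f_i'=t^i/\omega$, this can be done with $\log(1/\delta)$ polynomially bounded. Put

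$$a_j'=a_j+(2j-n-1)\delta,\qquad b_j'=b_j+(2j+n+1)\delta.$$

The *slacks* of a vector $\xi$ are

$$L_j=\xi_j-a_j',\qquad U_j=b_j'-\xi_j,\qquad G_j=\xi_{j+1}-\xi_j,$$

where $G_j$ is included only if no node separates the $j$th and $(j+1)$st enclosures. We consider only vectors whose slacks are all positive. Such vectors are strictly increasing and lie in $[-2,2]^n$.

We list the slacks in the order $L_1,U_1,G_1,L_2,U_2,G_2,\dots,L_n,U_n$. With $\sigma_j=(-1)^{n-j}s_j$, we give them the *signs*

$$\sigma(L_j)=\sigma_j,\qquad \sigma(U_j)=\sigma(G_j)=-\sigma_j.$$

Note that $\sigma_{j+1}=-\sigma_j$ whenever $G_j$ is present. If $\xi$ is displaced by $v$ and $u_j=\sigma_jv_j$, then the changes in $L_j$, $U_j$, and $G_j$ are, respectively,

$$\sigma(L_j)u_j,\qquad \sigma(U_j)u_j,\qquad \sigma(G_j)(u_j+u_{j+1}). \tag{3}$$

A *chain* at $\xi$ is a sublist of the slacks whose signs alternate and whose values are all at most $\delta$. A long enough chain proves that the data are inconsistent.

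**Lemma 2.** *Let $0\le m<k$ and $\tau=\pm1$. Suppose that $\xi$ has a chain of length $n-m$ whose last sign is $-\tau$, and that*

$$|M_i(\xi)-c_i|\le2\eta_i\quad(i<m),\qquad \tau\big(c_m-M_m(\xi)\big)\ge\eta_m/2.$$

*Then $X$ is empty.*

*Proof.* Suppose that $\zeta^0\in X$, and set $\zeta_j=\zeta_j^0+2j\delta$. All slacks of $\zeta$ are at least $2\delta$, and $\|M(\zeta)-c\|\le\eta_0/10$. Every member of the chain thus increases under the displacement $v=\zeta-\xi$.

By (3), each member involves an index $j$ for which $u_j$ has the sign of that member. These indices are weakly increasing along the chain. Consecutive ones differ, because their signs do. So $u$ has an alternating subsequence of length $n-m$ that ends with the sign $-\tau$.

Give the zero entries of $u$ arbitrary signs, and give $e_j=(-1)^{n-j}u_j$ the corresponding signs. Between consecutive indices, exactly one of $u$ and $e$ changes sign. Hence $e$ has at most $m$ sign changes. If it has exactly $m$, then $u$ has exactly $n-m-1$, and $e_n=u_n$ has the sign $-\tau$.

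It follows that there is a monic $P$ of degree $m$, with zeros in $[-2,2]$, such that $-\tau e_jP\ge0$ on $I_j$ for all $j$. Indeed, we place a zero at $t_j$ for each sign change. If there are fewer than $m$ of these, we adjust the degree and the sign with factors $t+2$ and $t-2$.

Since $\sum|P_i|\le3^m$, identity (2) yields

$$\tau\big(M_m(\zeta)-M_m(\xi)\big)\le3^m\max_{i<m}|M_i(\zeta)-M_i(\xi)|\le\eta_m/100,$$

where the maximum is zero if $m=0$. But the left side is at least $\eta_m/2-\eta_0/10$, a contradiction. ∎

**The direction of motion.** A chain with one member fewer leaves exactly one degree of freedom.

**Lemma 3.** *Let $0\le m<k$ and $\tau=\pm1$, and let $\mathcal C$ be a chain of length $n-m-1$ at $\xi$. Up to a positive factor, there is a unique direction $v$ in which the members of $\mathcal C$ and $M_0,\dots,M_{m-1}$ have derivative zero and $\tau M_m$ has positive derivative. In this direction, the derivative of a slack $S\notin\mathcal C$ is zero or has the sign*

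$$\tau\,\sigma(S)(-1)^{\nu(S)}, \tag{4}$$

*where $\nu(S)$ is the number of members of $\mathcal C$ that come after $S$.*

*Proof.* The members $G_j$ of $\mathcal C$ tie the indices into *clusters*, possibly of size one. The slacks $U_j,G_j,L_{j+1}$ are consecutive and have the same sign. So the only other members of $\mathcal C$ that can involve a cluster $\{i,\dots,j\}$ are $L_i$ and $U_j$. They cannot both occur, for that would give $b_j'-a_i'\le(n+1)\delta$, whereas $b_j'-a_i'\ge(2n+2)\delta$.

Call a cluster *pinned* if one of the two occurs, and *free* otherwise. There are $m+1$ free clusters. The members of $\mathcal C$ are stationary exactly when the pinned clusters are at rest and the free clusters move rigidly.

Let $\pi(t)=\prod(t-\xi_j)$. Every $v$ can be written uniquely as

$$v_j=\frac{\omega(\xi_j)h(\xi_j)}{\pi'(\xi_j)},\qquad \deg h<n,$$

and then $u_j$ has the sign of $h(\xi_j)$. The derivative of $M_i$ is $\sum_j\xi_j^ih(\xi_j)/\pi'(\xi_j)$, which is the coefficient of $t^{-i-1}$ in the expansion of $h/\pi$ at infinity. Thus $M_0,\dots,M_{m-1}$ are stationary exactly when $\deg h\le n-m-1$. The derivative of $M_m$ is then the coefficient of $t^{n-m-1}$ in $h$.

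The chain imposes $n-m-1$ homogeneous linear conditions on such an $h$, so a nonzero solution exists. Any solution vanishes at every point of a cluster at rest, and changes sign between neighboring points of a moving cluster. This gives one zero of $h$ for each member of $\mathcal C$, and an extra zero for each free cluster at rest.

A nonzero solution therefore has degree exactly $n-m-1$, no free cluster is at rest, and the zeros just listed are simple and are the only ones. Existence and uniqueness follow on giving $h$ the leading coefficient $\tau$.

If $S=G_j\notin\mathcal C$, then $h$ has the sign $\tau(-1)^{\nu(S)}$ throughout $(\xi_j,\xi_{j+1})$. If $S$ is $L_j$ or $U_j$ and $j$ is in a free cluster, then $h(\xi_j)$ has the sign $\tau(-1)^{\nu(S)}$. In the remaining case $S$ is stationary. Now (3) gives (4). ∎

**Taking a step.** The equations can be exponentially ill conditioned. Nevertheless, the motion can be followed in steps that are long relative to the slacks. Put $\kappa=1/(100n(n+d))$.

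**Lemma 4.** *In the situation of Lemma 3, there is an arc that starts at $\xi$ and everywhere follows the direction given by that lemma. Along it no slack changes by more than the fraction $\kappa$ of its initial value, and by its end some slack has changed by at least the fraction $\kappa/8$. For rational $\xi$, its points can be computed to $\ell$ bits in time polynomial in $\ell$, $n$, and the bit lengths of $\xi$, $\delta$, and the data.*

*Proof.* Form the $m\times(m+1)$ matrix with entries $\sum_{j\in K}\xi_j^i/\omega(\xi_j)$, where $0\le i<m$ and $K$ runs through the free clusters. Consider its maximal minors, an empty minor being $1$. By multilinearity, each is a sum of terms

$$\frac{\prod_{a<b}(\xi_{j_b}-\xi_{j_a})}{\prod_a\omega(\xi_{j_a})},$$

with one index taken from each of $m$ clusters. All the terms of a given minor have the same sign. In particular the minors are nonzero, and the velocities of the free clusters are proportional to them, with alternating signs. We use the signed minors as a vector field. We scale it by a constant so that it has the required orientation and so that $\max_S|\dot S|/S=1$ at $\xi$.

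Each term above is a constant times a product of at most $n(n+d)$ distances or reciprocal distances. Each of these distances, between two coordinates or between a coordinate and a node, is a sum of slacks and nonnegative constants.

Now let the free clusters undergo complex displacements that change each slack by a relative amount at most $\kappa$. Then each term, and hence each minor, changes by a relative amount at most $(1-\kappa)^{-n(n+d)}-1<1/50$. The same holds for each $\dot S$. Indeed, the only case involving two velocities is that of a $G_j$ between two free clusters, and these move in opposite directions by the proof of Lemma 3.

The trajectory is consequently analytic, and stays in this region, for complex times of modulus at most $\kappa/2$. Its restriction to $[0,\kappa/4]$ has the stated properties. By Cauchy's estimate, its Taylor polynomial of degree $\ell$ has error $O(2^{-\ell})$ there.

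The Taylor coefficients are found successively by evaluating the minors on truncated power series. There is an integer $Q$ of polynomial length such that $Q$ times the field, as a power series in the displacements divided by $Q$, has integer coefficients. The $i$th Taylor coefficient therefore has denominator dividing $i!\,Q^{2i}$, and the computation takes polynomial time. ∎

**The exchange algorithm.** Start with $\xi_j=a_j'+\delta/2$ if $s_j=1$, and with $\xi_j=b_j'-\delta/2$ if $s_j=-1$. All slacks are at least $\delta/2$. The $n$ slacks that we have set equal to $\delta/2$ have the signs $(-1)^{n-j}$, so they form a chain.

For $m=0,\dots,k-1$, phase $m$ begins with a chain of length $n-m$. We compare $M_m(\xi)$ with $c_m$ accurately enough that the verdict "close" guarantees a difference of at most $\eta_m$, and the verdict "not close" a difference of at least $\eta_m/2$.

If the two are close, delete the first member of the chain and end the phase. Otherwise let $\tau$ be the sign of $c_m-M_m(\xi)$. If the last sign of the chain is $-\tau$, report that $X$ is empty. If it is $\tau$, delete the first member and repeatedly apply the appropriate one of the following rules, using the direction of Lemma 3.

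1. *Exchange.* Suppose that some slack $S\le\delta$ has negative derivative. If no member of the chain comes after $S$, report that $X$ is empty. Otherwise put $S$ into the chain in place of the first member after it.
2. *Step.* If there is no such slack, move to the end of the arc of Lemma 4. If $M_m$ is then close to $c_m$, end the phase. If it has passed $c_m$, find by bisection a point of the arc where it is close, and end the phase there.

The displacement of each free cluster is computed with error $O(2^{-\ell})$ and rounded to a multiple of $2^{-\ell}$. The members of the chain thus keep their values exactly.

*Proof of Theorem 2.* While the rules are being applied, the chain is empty or ends with the sign $\tau$. By (4), a decreasing slack $S$ has the sign $\tau(-1)^{\nu(S)-1}$. If $\nu(S)\ge1$, this is the sign of the next member of the chain, so an exchange preserves the alternation and the last sign. If $\nu(S)=0$, appending $S$ gives a chain of length $n-m$ that ends with $-\tau$, as Lemma 2 requires.

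Each exchange moves a member of the chain to an earlier place in a list of fewer than $3n$ slacks. A phase therefore has at most $3n^2$ exchanges.

Only slacks greater than $\delta$ decrease along an arc. So all slacks remain in $[\delta/4,4]$, provided that the accumulated rounding errors in them are at most $\delta/4$. Between exchanges, consider

$$\sum_{S\notin\mathcal C}\tau\,\sigma(S)(-1)^{\nu(S)}\log S.$$

By Lemmas 3 and 4, this sum increases by at least $\kappa/10$ along a full arc. Its range has length $O(n\log(4/\delta))$. Provided that rounding takes away at most $\kappa/20$ per step, the whole algorithm takes

$$O\big(kn^3\kappa^{-1}\log(4/\delta)\big)$$

steps.

This bound does not depend on $\ell$. We can thus choose a polynomially bounded $\ell$ for which both provisos hold and rounding changes $M$ by at most $\eta_0$ in total. The bisections take polynomial time, because $M_m$ is monotone along an arc and the logarithm of its Lipschitz constant is polynomially bounded.

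After phase $i$, only rounding affects $M_i$, so $|M_i(\xi)-c_i|\le2\eta_i$ from then on. By Lemma 2, every report that $X$ is empty is correct. If all phases are completed, replace each $\xi_j$ by the nearest point of $[a_j,b_j]$. This preserves the order and gives a point of $\Delta$ with $\|M(\xi)-c\|\le\varepsilon$. Part (a) is proved.

For (b), let $y$ be rational. Apply (a) with $b_j$ replaced by $\min(b_j,y)$ and with the tolerance $(\varepsilon/16)^k$. A report of emptiness shows that $\min_X\zeta_j>y$. Otherwise Theorem 1(b), applied to the original $\Delta$, shows that $\min_X\zeta_j\le y+\varepsilon/2$. Bisection on $y$ gives the minimum, and the maximum is found in the same way. ∎

**Remark.** The enlarged steps in [11] do not pass the mean of the two smallest zeros. When these zeros are simple, the sign of $p$ at the new point gives the count. Theorem 2 therefore applies to all the evaluations made by such a method, including those that overshoot, once the values of $p$ are retained.

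**5. HARDNESS THEOREMS.** For a given type of data, the *lower bound problem* is the following. We receive $n$ in unary, a rational interval, a rational $\varepsilon>0$, and rational data of that type. We are promised that some monic polynomial of degree $n$ with all its zeros in the interval fits the data. We must compute, to within $\varepsilon$, the least possible value of the smallest zero of such a polynomial.

With values and counts, Theorem 2 solves this problem in polynomial time. To show that it becomes hard when either is missing, we first construct data that are fitted by exactly two polynomials.

**Two switches.** We treat two cases together. In case I, let $D=4$ and $\Gamma(q)=(q(0),\beta_0,\gamma_0)$. In case II, let $D=5$ and $\Gamma(q)=(\beta_{-1},\gamma_{-1},\beta_1,\gamma_1)$. Here $\beta$ and $\gamma$ are formed from the polynomial $q$.

**Lemma 5.** *In each case there are monic real-rooted polynomials $A$ and $B$ of degree $D$, without a common zero, that have the following properties.*

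*(a) $\Gamma(A)=\Gamma(B)$ and $\operatorname{tr}A\ne\operatorname{tr}B$. In case II, $A$ and $B$ have the same counts at $\pm1$.*

*(b) No other monic real-rooted polynomial of degree $D$ has this value of $\Gamma$. In case II, none of smaller degree has it either.*

*(c) The map $(\Gamma,\operatorname{tr})$, as a function of the $D$ nonleading coefficients, is a local diffeomorphism at $A$ and at $B$.*

*(d) For small $\theta>0$ there are monic $A_\theta=A+O(\theta)$ and $B_\theta=B+O(\theta)$ with $\Gamma(A_\theta)=\Gamma(B_\theta)$. Every real monic polynomial of degree $D$ within $c_1\theta^3$ of either is real-rooted, for a constant $c_1>0$. For rational $\theta$, their coefficients can be computed to any precision in polynomial time.*

*Proof.* In case I take

$$A(z)=(z-1)(z+3)^3=z^4+8z^3+18z^2-27,\qquad B(z)=A(-z).$$

The monic quartics with the same $\Gamma$ are $z^4+az^3+18z^2-27$. Their zeros solve $z+18/z-27/z^3=-a$. The left side has derivative $(1-9/z^2)^2$ and increases from $-\infty$ to $\infty$ on each half-line. So there are exactly two distinct real zeros, and a multiple one can occur only at $\pm3$. This proves (b), while (a) and (c) are immediate.

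For (d), let the zeros of $A_\theta$ be the reciprocals of $1$, $-1/3$, and $-1/3\pm\theta$. Then $\beta_0=0$, and we may take $B_\theta(z)=A_\theta(-z)$.

In case II, put $(\phi_1,\phi_2,\phi_3)=(1-\theta,1,1+\theta)$ and consider the equations

$$\sinh\chi+\sinh\psi=\sum_i\sinh\phi_i,\qquad \sinh2\chi-\sinh2\psi=\sum_i\sinh2\phi_i.$$

Take $\theta=0$ and follow the curve defined by the first equation from $\chi=0$ to $\psi=0$. The left side of the second equation increases from a negative value to one greater than $3\sinh2$. So there is a solution with $\psi>0$, and the second equation forces $\chi>1$. The Jacobian in $(\chi,\psi)$ never vanishes. Hence the solution depends smoothly on $\theta$, and it can be computed by bisection.

The equations say that the five numbers

$$y=e^{\phi_1},\ e^{\phi_2},\ e^{\phi_3},\ e^{-\chi},\ -e^{\psi}$$

satisfy $\sum y=\sum y^{-1}$ and $\sum y^2=\sum y^{-2}$. Fix an integer $\Lambda$ that exceeds $e^\psi$ at $\theta=0$, and put $z(y)=(y-\Lambda)/(y+\Lambda)$. Let $A_\theta$ have the zeros $z(y)$, let $B_\theta$ have the zeros $z(1/y)$, and set $A=A_0$ and $B=B_0$. Since

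$$\frac1{1-z}=\frac12+\frac{y}{2\Lambda},\qquad \frac1{1+z}=\frac12+\frac{\Lambda}{2y},$$

we have $\Gamma(A_\theta)=\Gamma(B_\theta)$. Both $A$ and $B$ have one zero to the left of $-1$ and four in $(-1,1)$, and they have no zero in common.

Prescribing $\Gamma$ imposes the linear conditions $q'(x)=\beta_xq(x)$ and $q''(x)=(\beta_x^2-\gamma_x)q(x)$ at $x=\pm1$. By Hermite interpolation, their solutions of degree at most five form a space of dimension two. This space $V$ is spanned by $A$ and $B$.

The Wronskian $A'B-AB'$ is nonzero and has degree at most eight. It vanishes doubly at $\pm1$ and at the triple zeros of $A$ and $B$. So its degree is exactly eight, it has no other zeros, and it never changes sign. Its coefficient of $z^8$ is $\operatorname{tr}A-\operatorname{tr}B$, which completes (a).

It also follows that $A/B$ is a locally injective map of the real projective line to itself, and thus a covering. Every nonzero member of $V$ therefore has exactly three distinct zeros on that line, as $A$ does. Here a drop in degree counts as a zero at infinity. A real-rooted member must then have a multiple zero, necessarily at one of the four zeros of the Wronskian. Such a member is a multiple of $A$ or $B$, or else vanishes at a node, where $\Gamma$ is undefined. This proves (b).

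A perturbation in the kernel of the derivative of $(\Gamma,\operatorname{tr})$ lies in $V$ and has degree at most three. Since $A-B$ has degree four, the kernel is trivial, which proves (c).

Finally, in both cases $A_\theta$ and $B_\theta$ alternate in sign at the midpoints between their consecutive zeros, with moduli at least a constant times $\theta^3$. This completes (d). ∎

**The reduction.** We use the NP-complete subset sum problem [6]: given positive integers $w_0,w_1,\dots,w_m$ with $m\ge1$, is $w_0$ the sum of some of the others? Put

$$W=\sum_lw_l,\qquad n=D(m+1),\qquad \theta=c_0W^{-C_0},\qquad \lambda=\frac{\theta^4}{(2n)^{2n}W},\qquad \lambda_l=\lambda w_l.$$

Here the rational $c_0>0$ is a sufficiently small absolute constant and the integer $C_0$ is a sufficiently large one. The given interval is $J=[-1,m+1]$.

We place a switch of size $\lambda_l$ at each integer $l=0,\dots,m$. The aim is to force the form

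$$p(t)=\prod_{l=0}^m\lambda_l^D\,q_l\Big(\frac{t-l}{\lambda_l}\Big), \tag{5}$$

with each monic factor $q_l$ close to $A$ or to $B$. Define normalized data by

$$\Gamma_l(p)=\Big(\frac{p(l)}{\lambda_l^4\prod_{i\ne l}(l-i)^4},\ \lambda_l\beta_l,\ \lambda_l^2\gamma_l\Big)\quad\text{in case I},$$

$$\Gamma_l(p)=\big(\lambda_l\beta_x,\ \lambda_l^2\gamma_x\big)_{x=l-\lambda_l,\ l+\lambda_l}\quad\text{in case II},$$

and by $H(p)=(\operatorname{tr}p-D\sum_ll)/\lambda$. For $p$ of the form (5), $H(p)=\sum_lw_l\operatorname{tr}q_l$.

Name $A$ and $B$ so that $A$ has the smaller least zero. Choose rational $g,T_A,T_B$ within $\theta^4$ of $\Gamma(A_\theta),\operatorname{tr}A_\theta,\operatorname{tr}B_\theta$, respectively, and impose

$$\Gamma_l(p)=g\quad(0\le l\le m),\qquad H(p)=w_0T_B+\sum_{l\ge1}w_lT_A. \tag{6}$$

These data are computable in polynomial time.

A *labeling* assigns $A$ or $B$ to each $l$. We call it *balanced* if the weights $w_l$ with $l\ge1$ that are labeled $B$ add up to $w_0$ when $0$ is labeled $A$, and to zero when $0$ is labeled $B$. A balanced labeling with $B$ at $0$ always exists. One with $A$ at $0$ exists exactly when the subset sum instance is solvable.

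**Lemma 6.** *(a) Suppose that a monic real-rooted $p$ of degree $n$ satisfies (6) to within $\theta^4$. Then $p$ has the form (5), and for some balanced labeling the zeros of each $q_l$ are within $O(\theta^{c_2})$ of those of its label. Here $c_2>0$ is an absolute constant.*

*(b) For every balanced labeling, (6) has an exact real-rooted solution with that labeling. This remains true if the right sides of (6) are altered by continuous functions of $p$ that are bounded by $\theta^4$ on the real-rooted polynomials (5) with factors near their labels.*

*Proof.* (a) Call a zero *local to $l$* if its distance from $l$ is less than $1/2$. Let $q_l$ be the monic polynomial whose zeros are the local zeros, rescaled by $t\mapsto(t-l)/\lambda_l$. The other zeros contribute $O(n\lambda_l)$ to the normalized $\beta$ and $\gamma$. Since the normalized $\gamma$ is bounded, the zeros of $q_l$ stay a fixed distance from the nodes of the switch.

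We use the Łojasiewicz inequality [3, Corollary 2.6.7]. If $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_2|\le C|F_1|^{c_2}$ for some $C$ and some $c_2\in(0,1]$. We take $F_1=\|\Gamma-\Gamma(A)\|$ as a function of $D$ zeros, and let $F_2$ be the distance to the zeros of $A$ or of $B$. Lemma 5(b) supplies the hypothesis, and the constants depend only on the switch.

In case II, $\Gamma(q_l)=\Gamma(A)+O(\theta)$. If $q_l$ has at most five zeros, pad them to five with zeros at infinity. They then range over a fixed compact set of quintuples on the projective line. The inequality puts them within $O(\theta^{c_2})$ of the zeros of $A$ or $B$, so none was at infinity. Hence each $l$ has at least five local zeros. As $n=5(m+1)$, each has exactly five, and the estimate applies to all of them.

In case I, the normalized $\gamma$ is at most $2$, so every zero is at least $\lambda_l/2$ from $l$. If $\nu$ zeros are local to $l$, then

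$$\lambda_l^\nu2^{-n}\le|p(l)|\le\lambda_l^4n^n.$$

Since $\lambda_l<(2n)^{-n}$, this gives $\nu\ge4$, and hence $\nu=4$ for every $l$. The same upper bound on $|p(l)|$ then puts each local zero within $\lambda_l(2n)^n$ of $l$. Therefore the first entry of $\Gamma_l(p)$ is $q_l(0)(1+O(\theta^4))$, and again $\Gamma(q_l)=\Gamma(A)+O(\theta)$. The zeros of $q_l$ are bounded away from $0$ and have a bounded product. They thus lie in a fixed compact set, and the inequality applies.

In both cases, let $E$ be the sum of the weights $w_l$ with $l\ge1$ that are labeled $B$, less $w_0$ if $0$ is labeled $A$. The last equation of (6) gives

$$(\operatorname{tr}B-\operatorname{tr}A)E=O(W\theta^{c_2}).$$

By the choice of $\theta$, the integer $E$ is zero. So the labeling is balanced.

(b) Let each $q_l$ range over the closed ball of radius $C\theta^4$ about $A_\theta$ or $B_\theta$, according to its label. By Lemma 5(d), the polynomials (5) are then real-rooted when $\theta$ is small. They satisfy $\Gamma_l(p)=\Gamma(q_l)+O(\theta^4)$.

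Let $T_l$ be $T_A$ or $T_B$, according to the label. Since the labeling is balanced, $\sum w_lT_l$ equals the prescribed value of $H$. It therefore suffices to solve

$$(\Gamma,\operatorname{tr})(q_l)=(g,T_l)+R_l(q_0,\dots,q_m)\qquad(0\le l\le m).$$

Here $R_l$ collects the difference $\Gamma(q_l)-\Gamma_l(p)$ and the alterations. The alteration of $H$, divided by $w_0$, is assigned to the last component of $R_0$.

The $R_l$ are continuous and are $O(\theta^4)$, with a constant that is independent of $C$ once $\theta$ is small. Apply to the right sides the local inverses provided by Lemma 5(c). For a large enough constant $C$, this defines a continuous map of the product of the balls into itself. Brouwer's theorem gives a fixed point, which is the required solution. ∎

**Theorem 3 (Laguerre Data).** *The lower bound problem is NP-hard for each of the following types of data:*

*(a) the trace, and $p(x),p'(x),p''(x)$ at every node, without counts;*

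*(b) the trace, and $\beta_x,\gamma_x,N(x)$ at every node, without values.*

*Proof.* Use (6), in case I for (a) and in case II for (b). In case II the counts at $l-\lambda_l$ and $l+\lambda_l$ are $5l+1$ and $5l+5$ for every labeling, so we may prescribe them.

By Lemma 6(b), the data are always consistent. By Lemma 6(a), the smallest zero of a solution is $\lambda_0$ times the least zero of the label at $0$, up to $O(\lambda_0\theta^{c_2})$. The label $A$ is possible at $0$ exactly when the subset sum instance is solvable. Since the least zeros of $A$ and $B$ differ, it suffices to know the sharp bound to within a small constant times $\lambda_0$. ∎

**Theorem 4 (Values Alone and Newton Data).** *The lower bound problem is also NP-hard for each of the following types of data:*

*(a) the value $p(x)$ at every node, and nothing else;*

*(b) $\beta_x$ and $N(x)$ at every node, and nothing else.*

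*Proof.* Let $T$ be the trace prescribed by (6), let $\mu>0$ be small, and put $Z=1/\mu$.

(a) Let $y_l\neq0$, $y_l'$, and $y_l''$ be the values of $p,p',p''$ at $l$ prescribed in case I. Prescribe instead

$$p(l)=y_l,\qquad p(l\pm\mu)=y_l\pm\mu y_l'+\tfrac12\mu^2y_l'',\qquad p(Z)=Z^n-TZ^{n-1}.$$

These conditions fix $p(l)$, the first two central difference quotients at $l$, and $(Z^n-p(Z))/Z^{n-1}$. For monic polynomials with zeros in $J$, the last three quantities differ from $p'(l)$, $p''(l)$, and $\operatorname{tr}p$ by at most $\mu n^{O(n)}$.

So a polynomially bounded $\log(1/\mu)$ makes the new conditions equivalent to (6) with continuous alterations bounded by $\theta^4$. Both parts of Lemma 6 apply, and we conclude as in Theorem 3.

(b) Let $\beta$ and $\gamma$ be the numbers prescribed at a node $x$ in case II. Prescribe instead

$$\beta_x=\beta,\qquad \beta_{x+\mu}=\beta-\mu\gamma,\qquad \beta_Z=n/Z+T/Z^2,$$

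with $N(x+\mu)=N(x)$ as before and $N(Z)=n$. The first two conditions give

$$\sum_j\frac1{(x-\zeta_j)(x+\mu-\zeta_j)}=\gamma.$$

Because the two counts agree, every term is positive and hence at most $\gamma=O(\lambda^{-2})$. For small $\mu$, all the zeros are therefore at least a constant times $\lambda$ from both nodes. The same is true of the polynomials considered in Lemma 6(b).

For all these polynomials the sum differs from $\gamma_x$ by $O(n\mu/\lambda^3)$, and $Z^2(\beta_Z-n/Z)=\operatorname{tr}p+O(n^3\mu)$. Again a polynomially bounded $\log(1/\mu)$ allows us to apply Lemma 6. ∎

**Remark.** Omit the switch at $0$, and prescribe $H=w_0(T_B-T_A)+\sum_{l\ge1}w_lT_A$. The same proofs then show that, for all four types of data, it is NP-hard to decide whether the data are consistent. In particular, it is NP-hard to decide whether given values are interpolated by a monic polynomial of given degree with all its zeros in a given interval.

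**6. CONCLUSION.** For polynomials whose zeros all lie in a known real interval, the optimization framework extends to every zero and to any number of evaluations at real points. When values, consecutive derivatives, and counts are kept, the feasible set is joined by monotone paths and the sharp bounds can be computed in polynomial time. When either the counts or the values are discarded, the problem is NP-hard already for the smallest zero.

These are complexity results, and we have not tuned or tested the algorithm numerically. Theorem 2 decides consistency only up to a tolerance. The reductions use exponentially small scales, so they do not rule out efficient algorithms at low accuracy. Ostrowski's data, consisting of $\gamma_x$ and $N(x)$ at many points, are covered by none of our theorems.
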